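# Adaptive Coding with Recycled States for the Two-Way Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete memoryless two-way wiretap channel under joint, individual and one-sided secrecy. First, we construct an adaptive code in which the users carry correlated states from one block to the next. Its rate region consists of three inequalities that involve one channel use. The closure of the union over all finite auxiliary alphabets is the secrecy capacity region, under both weak and strong secrecy. We give no bound on these alphabets, so this characterization is not an algorithm. Second, we evaluate the region for specific states. This gives a closed-form inner bound with key generation, which contains the key-exchange bounds of Chen and Hayashi, and computable capacity regions for two classes of physically degraded channels with a common legitimate output. It also gives a family of deterministic channels whose joint secrecy sum capacity is $2^k+k$ bits, while non-adaptive codes and all multi-letter versions of the key-exchange bounds give at most $7k+9$ bits.

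## 1 Introduction

Shannon [1] bounded the capacity region of the two-way channel from inside using independent inputs, and from outside using arbitrary inputs. Dueck [2] showed that the dependence created by adaptation can increase the rates. Han [3] gave a general scheme that maintains such dependence through a stationary Markov chain. Hekstra and Willems [4] limited the available dependence by a balance argument.

Tekin and Yener [5] added an eavesdropper, which gives the two-way wiretap channel (TW-WC). He and Yener [6] showed that feedback helps in this model. El Gamal et al. [7] obtained a general inner bound under weak joint secrecy from cooperative jamming and key exchange. Pierrot and Bloch [8] proved it under strong secrecy and added key generation. Non-adaptive codes under individual secrecy were studied in [9, 10].

Our starting point is Theorem 1 of Chen and Hayashi [11], which gives key-exchange inner bounds under strong joint and individual secrecy. The same authors later treated one-sided secrecy [12, 13]. These bounds use independent inputs in each block, and no general converse accompanies them. Moreover, key generation is described in [8, 11] without a general closed-form region.

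In this paper, we enlarge these inner bounds until they are tight. The results are as follows.

- **All finite channels (Theorem 1).** A code with recycled states attains the capacity region under each of the three criteria. The description involves one channel use, with finite but unbounded auxiliary alphabets.
- **Key generation (Theorem 2).** Storing one past channel use gives a closed-form inner bound. It removes the extra sum-rate constraints of [11, 12]. It also raises the joint sum rate for the additive channel of [11], for instance with i.i.d. nondegenerate binary noises.
- **Computable capacity regions (Theorem 3).** Suppose the users see a common output. We determine the regions for product-form channels with a physically degraded eavesdropper, and for additive channels that are physically degraded in either order.
- **Dependent inputs (Theorems 4 and 5).** On a family of deterministic channels, the gain over the key-exchange bounds is exponential, even after regularizing them. A strict gain over the single-letter bounds already occurs for the binary multiplying channel.

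Several ingredients come from earlier work. Stationary states are due to Han [3], and were combined with source descriptions by Weng, Alajaji and Linder [16]. We use the binning method of Yassaee, Aref and Gohari [17], backward decoding [18], and keys passed between rounds as in [7, 14, 15]. Our condition on the eavesdropper's state resembles the invariance condition of Sabag, Permuter and Pfister [19]. Salek and Smith [20] recently described the broadcast capacity region by one channel use and stationary auxiliary variables of unbounded size. Theorem 1 is a result of that type for an interactive problem with secrecy.

The paper is organized as follows. Section 2 states the model and the main theorem. Section 3 gives two lemmas, and Section 4 recalls the known regions. Section 5 proves the main theorem. Sections 6 and 7 exploit correlation among the outputs and among the inputs, respectively. Section 8 concludes.

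## 2 Channel model and strong secrecy result

### 2.1 Formulation

All alphabets are finite and logarithms are binary. We write $h$ for the binary entropy, $\|\cdot\|$ for the total variation distance, and $\bar i=3-i$. A symbol without its user index denotes the pair, as in $X=(X_1,X_2)$.

The channel $W(y_1,y_2,z|x_1,x_2)$ is memoryless. User $i$ holds $\Omega_i$, which consists of a uniform message $M_i$ and independent finite private randomness. The variables $\Omega_1,\Omega_2$ are independent. An *adaptive* encoder computes $X_{i,t}$ from $(\Omega_i,Y_i^{t-1})$, and a *non-adaptive* encoder computes it from $\Omega_i$.

After $n$ uses, User $i$ estimates $M_{\bar i}$ from $(\Omega_i,Y_i^n)$. Since $\Omega_i-(X_i^n,Y_i^n)-\Omega_{\bar i}$ is a Markov chain, a decoder using only $(M_i,X_i^n,Y_i^n)$, as in [11], does equally well. Let $P_e$ be the probability that either estimate is wrong.

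To each criterion $\star\in\{J,I,O\}$ we attach a leakage $\Lambda_\star$ and a function $\rho_\star$ of the rate pair $R=(R_1,R_2)$.

| Criterion | $\Lambda_\star$ | $\rho_\star(R)$ |
|---|---|---|
| joint ($J$) | $I(M_1,M_2;Z^n)$ | $R_1+R_2$ |
| individual ($I$) | $\max_i I(M_i;Z^n)$ | $\max\{R_1,R_2\}$ |
| one-sided ($O$) | $I(M_1;Z^n)$ | $R_1$ |

The strong secrecy capacity region $\mathcal C_\star$ is the set of limiting rate pairs of adaptive codes with $P_e\to0$ and $\Lambda_\star\to0$. The weak region $\mathcal C^w_\star$ requires only $P_e\to0$ and $\Lambda_\star/n\to0$. Both sets are closed.

### 2.2 Strong secrecy capacity regions

User $i$ has a state $S_i$, from which it draws an auxiliary variable $V_i$ and an input $X_i$. It then holds the local view
$$L_i=(S_i,V_i,X_i,Y_i).$$
From this view it draws the next state $S_i'$, and from that state the next auxiliary variable $V_i'$. A variable $T$ represents the eavesdropper's knowledge of $S$. The joint law is
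$$P=P_{TS_1S_2}\cdot\prod_{i}P_{V_iX_i|S_i}\cdot W\cdot\prod_i P_{S_i'|L_i}P_{V_i'|S_i'},\qquad P_{V_i'|S_i'}=P_{V_i|S_i}.\tag{1}$$
Define
$$r_i=H(V_i|V_i',L_{\bar i}),\qquad A_i=H(V_i|S_i)-r_i,\qquad K=H(V|S',T,Z)-r_1-r_2.\tag{2}$$

**Definition 1.** A law of the form (1) is a *recycling law* if the following hold.

1. Some function $T'=\tau(T,Z)$ satisfies $P_{S'T'}=P_{ST}$ and the Markov chain $S'-T'-(T,Z)$.
2. For each $i$, either $A_i>0$ (User $i$ is *active*) or $V_i$ is constant.

For a recycling law, put
$$\mathcal R_\star(P)=\bigl\{R\in[0,\infty)^2:\ R_1\le A_1,\ \ R_2\le A_2,\ \ \rho_\star(R)\le\max\{K,0\}\bigr\}.\tag{3}$$
Let $\mathcal R_\star$ be the closure of the union of these sets over all recycling laws on finite alphabets.

**Theorem 1.** *For every discrete memoryless TW-WC and every $\star\in\{J,I,O\}$,*
$$\mathcal C_\star=\mathcal C_\star^w=\mathcal R_\star .$$
*For $R\in\mathcal R_\star$ and $0<\epsilon<1$, the pair $(1-\epsilon)R$ is achieved with $P_e$ and $\Lambda_\star$ exponentially small in the total blocklength.*

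The converse lets the states store an entire code, so it gives no cardinality bound. The direct part, however, applies to states of any size. Sections 6 and 7 use it to obtain explicit regions.

## 3 Preliminaries

### 3.1 Hashing lemma

The following is the standard pair of random binning estimates (cf. [17]). Let $\mathsf u_\ell$ be the uniform law on $\{0,1\}^\ell$.

**Lemma 1.** *Let $(U^n,E^n)$ be i.i.d., let $\gamma>0$, and let $\varphi$ be a uniformly random map from $\mathcal U^n$ to $\{0,1\}^\ell$. There is $c>0$, depending only on $P_{UE}$ and $\gamma$, such that the following hold for large $n$.*

*(a) If $f$ is any map into $\{0,1\}^{\ell'}$ and $\ell+\ell'\le n(H(U|E)-\gamma)$, then*
$$\mathbb E_\varphi\bigl\|P_{\varphi(U^n)f(U^n)E^n}-\mathsf u_\ell\times P_{f(U^n)E^n}\bigr\|\le2^{-cn}.$$

*(b) If $\ell\ge n(H(U|E)+\gamma)$, then $U^n$ can be decoded from $(\varphi,\varphi(U^n),E^n)$ with error probability at most $2^{-cn}$.*

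*Proof.* Write $H=H(U|E)$. Discard the pairs with $|\frac1n\log P(u^n|e^n)+H|>\gamma/2$. Their total probability is exponentially small by Hoeffding's inequality. Now fix $e^n$.

For (a), the remaining conditional mass of the cell $\{f=j,\varphi=g\}$ has mean $2^{-\ell}$ times that of $\{f=j\}$. The variances of the $2^{\ell+\ell'}$ cell masses sum to at most $2^{-n(H-\gamma/2)}$. By Cauchy–Schwarz, the expected sum of the absolute deviations is at most $2^{-n\gamma/4}$.

For (b), at most $2^{n(H+\gamma/2)}$ candidates remain. Each wrong candidate has the observed hash value with probability $2^{-\ell}$. ∎

### 3.2 The stationary chain

Fix a recycling law. Draw $(S[1],T[1])\sim P_{ST}$ and iterate the kernels in (1), with $T[b+1]=\tau(T[b],Z[b])$. By Definition 1, every step $b$ has law $P$. We call this process the *reference chain*. We write $V[1:B]=(V[1],\dots,V[B])$, and $\mathcal S$ for the alphabet of $(S_1,S_2)$.

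**Lemma 2.** *(a) For every $B\ge1$,*
$$H\bigl(V[1:B]\,\big|\,Z[1:B],V[B+1],S[1]\bigr)\ge B\,H(V|S',T,Z)-\log|\mathcal S|.$$
*(b) If User $i$ is active, some fixed input of User $\bar i$ gives a channel $X_i\to Y_{\bar i}$ of positive capacity.*

*Proof.* (a) Put $E_b=(T[1],Z[1:b-1])$, which determines $T[b]$. We claim that $S[b]-T[b]-E_b$ is a Markov chain. This is clear for $b=1$. If it holds for $b$, then all variables of step $b$ are independent of $E_b$ given $T[b]$. The law of $S[b+1]$ given $E_{b+1}$ is therefore $P_{S'|TZ}=P_{S'|T'}$, which proves the claim for $b+1$.

Given $S[b+1]$, the later values of $V$ and $Z$ are independent of the earlier steps. Hence
$$
\begin{aligned}
H(V[1:B]\mid Z[1:B],V[B+1])&\ge\sum_{b=1}^B H\bigl(V[b]\mid V[b+1:B+1],Z[1:B],S[b+1],T[1]\bigr)\\
&=\sum_{b=1}^B H\bigl(V[b]\mid S[b+1],E_b,Z[b]\bigr)\\
&=B\,H(V|S',T,Z).
\end{aligned}
$$
Conditioning further on $S[1]$ costs at most $\log|\mathcal S|$.

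(b) Take $i=1$, and suppose that $W(y_2|x_1,x_2)$ never depends on $x_1$. Then User 2's view evolves without regard to User 1's actions. So $V_1[b]$ is independent of $(V_1[1:b-1],L_2[1:B])$ given $S_1[b]$. Applying the chain rule backward and then forward gives
$$Br_1\ge H(V_1[1:B]\mid V_1[B+1],L_2[1:B])\ge B\,H(V_1|S_1)-\log|\mathcal V_1|.$$
Letting $B\to\infty$ yields $A_1\le0$, a contradiction. ∎

## 4 Review on key exchange

For a product law $P_{V_1X_1}P_{V_2X_2}$, put
$$a_i=I(V_i;Y_{\bar i}|X_{\bar i}),\qquad K_0=a_1+a_2-I(V_1,V_2;Z).$$
The key-exchange region $\mathcal R_{\star,A}$ is the closed convex hull, over such laws, of the nonnegative pairs satisfying
$$R_1\le a_1,\qquad R_2\le a_2,\qquad\rho_\star(R)\le K_0.\tag{4}$$
For $\star=J$ there is no other constraint [7, 8, 11]. For $\star=I$, [11] also requires
$$R_1+R_2\le\sum_{i}\min\{a_i-I(V_i;Z),\,K_0\}.\tag{5}$$
For $\star=O$, [12] requires certain feasibility conditions and
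$$R_1+R_2\le a_1+a_2-I(V_1;Z).\tag{6}$$

Since $\rho_\star$ is convex, every point of $\mathcal R_{\star,A}$ satisfies $\rho_\star(R)\le\sup K_0$.

Suppose now that $Y_1=Y_2=Z=Y$. Independent inputs satisfy
$$I(X_1;X_2|Y)=I(X_1;Y|X_2)+I(X_2;Y|X_1)-I(X;Y).$$
Subtracting the same identity conditioned on $V$ gives
$$K_0=I(X_1;X_2|Y)-I(X_1;X_2|Y,V)\le I(X_1;X_2|Y).\tag{7}$$

## 5 Adaptive coding with recycled states

### 5.1 Code construction

Fix a recycling law $P$, a number $0<\epsilon<1$, and $R\in(1-\epsilon)\mathcal R_\star(P)$. Choose $\eta>0$ such that
$$R_i+2\eta\le A_i\ \text{ for active } i,\qquad \rho_\star(R)+4\eta\le K\ \text{ if }\rho_\star(R)>0.\tag{8}$$
An inactive user has $R_i=r_i=0$, and all its hash values below are empty strings.

A *round* consists of $B$ blocks of length $n$ and a short termination. In one round, User $i$ conveys a string $C_i=(C_i[1],\dots,C_i[B])$ of $\ell_i=B\lfloor nR_i\rfloor$ bits. The round also produces a key of $\ell=\rho_\star(\ell_1,\ell_2)$ bits.

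*Codebook generation.* Draw the following independently.

- For each active $i$ and each $b\le B$, uniformly random maps $f_{i,b}$ and $g_{i,b}$ on $\mathcal V_i^n$, with outputs of $\lceil n(r_i+\eta)\rceil$ and $\lfloor nR_i\rfloor$ bits, respectively.
- A uniform string $F_i[b]$ in the codomain of each $f_{i,b}$.
- A uniformly random map $\varphi$ from $(\mathcal V_1\times\mathcal V_2)^{nB}$ to $\{0,1\}^\ell$.
- Initial states $S^n[1]\sim P_S^{\otimes n}$.

Call this collection $\Pi$. It is public and will be fixed, so the users need no correlation in advance.

*Encoding.* In block $b$, User $i$ draws $(V_i^n[b],X_i^n[b])$ from $P_{V_iX_i|S_i}^{\otimes n}(\cdot|S_i^n[b])$, conditioned on
$$f_{i,b}(V_i^n[b])=F_i[b],\qquad g_{i,b}(V_i^n[b])=C_i[b].\tag{9}$$
If this event has probability zero, the conditioning is omitted. The user sends $X_i^n[b]$, and then draws $S_i^n[b+1]$ from $P_{S_i'|L_i}^{\otimes n}$.

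*Termination.* Each active user draws $V_i^n[B+1]$ from $P_{V_i|S_i}^{\otimes n}(\cdot|S_i^n[B+1])$. The active users send these sequences in turn, using ordinary channel codes. By Lemma 2(b) and the channel coding theorem, $\lambda n$ uses suffice for an exponentially small maximal error probability. Here $\lambda$ is an integer that does not depend on $B$.

*Decoding.* For $b=B,\dots,1$, User $\bar i$ decodes $V_i^n[b]$ as in Lemma 1(b). It uses $F_i[b]$, its view $L_{\bar i}^n[b]$, and its estimate of $V_i^n[b+1]$. It then obtains $C_i[b]$ from (9). Both users also estimate the key
$$G=\varphi(V^n[1:B]).$$

*Linking the rounds.* Run rounds $0,1,\dots,t$ with the same $\Pi$ and fresh private randomness. Round 0 carries uniform dummy strings. In round $j\ge1$, User $i$ conveys
$$C_i^j=M_i^j\oplus G_i^{j-1}.$$
The pad $G_i^{j-1}$ is taken from the user's estimate of the previous key as follows.

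- For $J$, the pads are disjoint parts of the key.
- For $I$, the pad of User $i$ is the first $\ell_i$ bits of the key.
- For $O$, User 1 uses the whole key and User 2 uses zeros.

The receiver removes the pad using its own estimate of the key.

### 5.2 Exponential evaluation

**Lemma 3.** *Let $t$ and $B$ be positive integers with $B\eta\ge\log|\mathcal S|$. There is $c>0$ such that, for all large $n$, some value of $\Pi$ gives $P_e\le2^{-cn}$ and $\Lambda_\star\le2^{-cn}$.*

The proof occupies Sections 5.3 and 5.4. We first note its consequence. As $n\to\infty$, the rates of the code tend to
$$\frac{tB}{(t+1)(B+\lambda)}\,R .$$
The factor is arbitrarily close to one for large fixed $t$ and $B$. Other blocklengths are reached by adding boundedly many fixed input symbols. Smaller rates are reached by filling the messages with random dummy bits.

Each $\mathcal R_\star(P)$ is closed downward. Hence, for $R^*\in\mathcal R_\star$, every pair $(1-\epsilon)R^*$ lies in some $\mathcal R_\star(P)$. Lemma 3 thus gives $\mathcal R_\star\subseteq\mathcal C_\star$ and the exponential statement of Theorem 1.

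### 5.3 Reliability analysis

Here and in Section 5.4, *negligible* means exponentially small in $n$, with $B$ and $t$ fixed.

Consider one round with random $\Pi$ and an independent uniform pair $(C_1,C_2)$. Call it the *real round*. In the *ideal round*, the $n$ coordinates are independent copies of the reference chain, and the strings $F_i[b],C_i[b]$ are defined by (9). Termination and decoding are the same in both rounds.

Generate each experiment in time order, drawing $(F_i[b],C_i[b])$ just before $(V_i^n[b],X_i^n[b])$. The two experiments then use the same kernels, except for those that draw $(F_i[b],C_i[b])$. In the real round this pair is uniform. In the ideal round it has the law of the hash values given $S_i^n[b]$ and the maps.

Replacing these kernels one at a time, we bound the distance between the two experiments by
$$\xi=\sum_{i,b}\mathbb E\bigl\|P^{\rm ideal}_{F_i[b]C_i[b]S_i^n[b]}-\mathsf u\times P_{S_i}^{\otimes n}\bigr\|,\tag{10}$$
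where the expectation is over the maps. By (8), the two strings of an active user have at most $n(H(V_i|S_i)-\eta)+1$ bits together. Lemma 1(a) with $\ell'=0$ shows that $\xi$ is negligible.

In the ideal round, Lemma 1(b) applies to each decoding step with $U=V_i$ and $E=(V_i',L_{\bar i})$. By the union bound, both users recover $V^n[1:B]$ except with negligible probability. By (10), the same holds in the real round.

Let $e(\pi)$ be the probability, in the real round given $\Pi=\pi$, that some estimate of $C_1$, $C_2$ or $G$ is wrong. We have shown that $\mathbb E\,e(\Pi)$ is negligible.

Now fix $\pi$. In the *true-key system*, the linked rounds use the true keys in place of their estimates. Uniform messages make $(C_1^j,C_2^j)$ uniform in every round. So an error occurs in some round with probability at most $(t+1)e(\pi)$. The actual code can be coupled to agree with this system until the first error. Therefore
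$$P_e\le(t+1)e(\pi).\tag{11}$$
The same quantity bounds the distance between the two joint laws of the messages and the eavesdropper's observations.

### 5.4 Strong secrecy analysis

If $\rho_\star(R)=0$, there is no message to protect. So assume $\rho_\star(R)>0$, and let $\mathbf Z$ denote the eavesdropper's observation in one round.

**Secrecy of the key.** In the ideal round, apply Lemma 1(a) with
$$U=V[1:B],\qquad E=(Z[1:B],V[B+1],S[1]),$$
and with $f$ the collection of all maps $f_{i,b}$. By (8) and Lemma 2(a),
$$
\begin{aligned}
\ell+\ell'&\le nB\bigl(\rho_\star(R)+r_1+r_2+2\eta\bigr)+2B\\
&\le nB\bigl(H(V|S',T,Z)-2\eta\bigr)+2B\\
&\le n\bigl(H(U|E)-B\eta\bigr)+2B .
\end{aligned}
$$
The observation during termination depends only on $V^n[B+1]$ and fresh channel noise. Hence $\|P_{G\mathbf Z\Pi}-\mathsf u_\ell\times P_{\mathbf Z\Pi}\|$ is negligible in the ideal round. In the real round it is larger by at most $2\xi$.

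We can therefore fix $\pi$ such that, in the real round,
$$e(\pi)+\|P_{G\mathbf Z|\pi}-\mathsf u_\ell\times\nu\|\le\delta,\qquad\nu:=P_{\mathbf Z|\pi},\tag{12}$$
with $\delta$ negligible. The key may depend on $C_1$ and $C_2$. The argument below allows this.

**Joint secrecy.** Work in the true-key system and fix all messages. Round $j\ge1$ is then a kernel from $G^{j-1}$ to $(G^j,\mathbf Z^j)$. If $G^{j-1}$ is uniform and independent of the earlier observations, so is $(C_1^j,C_2^j)$, and (12) applies to round $j$. Put
$$d_j=\|P_{G^j\mathbf Z^0\cdots\mathbf Z^j}-\mathsf u_\ell\times\nu^{\otimes(j+1)}\|.$$
Then $d_0\le\delta$. Data processing and the triangle inequality give $d_j\le d_{j-1}+\delta$. Thus $d_t\le(t+1)\delta$ for every value of the messages.

**Individual and one-sided secrecy.** Fix only the messages of User 1. The fresh uniform message $M_2^j$ makes $C_2^j$ uniform and independent of the past, whatever pad User 2 applies. A uniform key therefore again gives a uniform pair $(C_1^j,C_2^j)$, and the same recursion holds. For individual secrecy, repeat the argument with the users exchanged.

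In every case, combine this with the coupling of Section 5.3. The actual joint law of the protected message and the entire observation is within $\zeta=2(t+1)\delta$ of a product law with the same message marginal. Two laws on a set $\mathcal A$ at distance at most $\zeta\le1/2$ have entropies differing by at most $\zeta\log|\mathcal A|+h(\zeta)$. Hence
$$\Lambda_\star\le O(n)\,\zeta+2h(\zeta),$$
which is negligible. Together with (11), this proves Lemma 3. ∎

### 5.5 Converse

Since $\mathcal C_\star\subseteq\mathcal C_\star^w$, it remains to prove $\mathcal C_\star^w\subseteq\mathcal R_\star$. We make a code stationary with a cyclic clock, a device also used in entanglement catalysis [21].

Take a sequence of codes that achieves $R$ under weak secrecy, and consider the code of length $n$. Put $V_i=M_i$ if $R_i>0$, and let $V_i$ be constant otherwise. Write $\Omega_i=(V_i,\Xi_i)$, with $\Xi_i$ independent of $V_i$. Let $\theta$ be uniform on $\{1,\dots,n\}$ and independent of the code variables. Set
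$$T=(\theta,Z^{\theta-1}),\qquad S_i=\begin{cases}(1,\Xi_i),&\theta=1,\\(\theta,\Xi_i,V_i,Y_i^{\theta-1}),&\theta>1.\end{cases}$$

One step performs channel use $\theta$. The variable $V_i$ is drawn afresh when $\theta=1$, and is read from the state otherwise. For $\theta<n$, the clock advances and the new outputs are stored. For $\theta=n$, the states are reset using fresh copies of $\Xi_1,\Xi_2$, and $T'=1$.

This law has the form (1), and $P_{S'T'}=P_{ST}$. For $\theta<n$, the variable $T'$ determines $(T,Z)$. For $\theta=n$, the new state is independent of the past. So the Markov condition of Definition 1 holds.

For $\theta<n$, we have $V_i'=V_i$, and $S'$ contains $V$. Consequently,
$$H(V_i|S_i)=\frac{H(V_i)}n,\qquad r_i=\frac{H(V_i|\Omega_{\bar i},Y_{\bar i}^n)}n,\qquad H(V|S',T,Z)=\frac{H(V|Z^n)}n .$$

Fano's inequality gives $r_i\to0$, so $A_i\to R_i$. In particular, the law is a recycling law for large $n$. Weak secrecy gives
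$$H(V|Z^n)\ge n\rho_\star(R)-o(n),\tag{13}$$
where for $I$ and $O$ we use $H(V|Z^n)\ge H(V_i|Z^n)$. Hence $K\ge\rho_\star(R)-o(1)$.

For each $0<\epsilon<1$, the pair $(1-\epsilon)R$ thus lies in $\mathcal R_\star(P)$ for large $n$. So $R\in\mathcal R_\star$, and Theorem 1 is proved. ∎

## 6 Exploring the output correlation

### 6.1 A closed-form inner bound

Let each user remember one channel use and describe it by a variable $U_i$.

**Theorem 2.** *For a law $P_Q\prod_iP_{V_iX_i|Q}\cdot W\cdot\prod_iP_{U_i|QV_iX_iY_i}$, put*
$$
\begin{aligned}
A_i&=I(V_i;Y_{\bar i}|X_{\bar i},Q)-I(U_i;X_i,Y_i|V_i,X_{\bar i},Y_{\bar i},Q),\\
K&=A_1+A_2-I(V;Z|Q)+I(U;X,Y|V,Z,Q).
\end{aligned}\tag{14}
$$
*Suppose that, for each $i$, either $A_i>0$ or $(V_i,U_i)$ is constant. Then the region (3) with these values is contained in $\mathcal C_\star$.*

*Proof.* Let variables with a tilde be a copy that is conditionally independent given $Q$. Take
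$$S_i=(Q,\tilde V_i,\tilde X_i,\tilde Y_i),\quad T=(Q,\tilde Z),\quad S_i'=(Q,V_i,X_i,Y_i),\quad T'=(Q,Z).$$
As the auxiliary variable in (1), take $(V_i,\tilde V_i,\tilde U_i)$. Condition 1 of Definition 1 holds, and the next auxiliary variable contains $V_i$.

Using the chain $(V_{\bar i},U_{\bar i})-(Q,X_{\bar i},Y_{\bar i})-(V_i,U_i)$, we evaluate (2) as
$$
\begin{aligned}
r_i&=H(V_i,U_i|X_{\bar i},Y_{\bar i},Q),\\
A_i&=H(V_i|Q)+H(U_i|Q,V_i,X_i,Y_i)-r_i,\\
K&=H(V,U|Z,Q)-r_1-r_2.
\end{aligned}\tag{15}
$$
We have $\sum_iH(V_i|Q)=H(V|Q)$ and $\sum_iH(U_i|Q,V_i,X_i,Y_i)=H(U|Q,V,X,Y,Z)$. With these identities, the chain rule turns (15) into (14). Now apply Theorem 1. ∎

**Remark 1.** Constant $U$ and $Q$ give (4) without the constraints (5) and (6). If $a_i=0$, first replace $V_i$ by a constant, which cannot decrease $K_0$. The variable $Q$ supplies the convex hull. So the closure of the union of the regions in Theorem 2 contains all three regions of Section 4.

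Removing (5) and (6) can double the sum rate. For the binary channel $Y_1=X_2$, $Y_2=Z=X_1$, each of them forces $R_1+R_2\le1$. Theorem 2 with uniform $V_i=X_i$ achieves $(1,1)$ under individual and one-sided secrecy.

### 6.2 Channels with a common output

**Theorem 3.** *Let $Y_1=Y_2=Y$ and $\star\in\{J,I,O\}$.*

*(a) Suppose $W(y,z|x_1,x_2)=f(y,x_1)\,g(y,x_2)\,P_{Z|Y}(z|y)$ with $f,g\ge0$. Then $\mathcal C_\star$ is the union, over $P_QP_{X_1|Q}P_{X_2|Q}$ with $|\mathcal Q|\le4$, of the nonnegative pairs satisfying*
$$R_1\le I(X_1;Y|X_2,Q),\qquad R_2\le I(X_2;Y|X_1,Q),\qquad\rho_\star(R)\le H(Y|Z,Q).$$

*(b) Suppose $Y=X_1+X_2+N$ and $Z=X_1+X_2+N_e$ over $\mathbb F_q$, with the noises independent of the inputs. Assume that either $N_e=N+N'$ with $N'$ independent of $N$, or $N=N_e+N'$ with $N'$ independent of $N_e$. Put $\mathsf C=\log q-H(N)$. Then*
$$\mathcal C_\star=\{R\in[0,\mathsf C]^2:\ \rho_\star(R)\le\mathsf C+H(N')\}.$$

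The converse uses the dependence-balance argument of [4]. Gohari and Kramer [22] developed general secret-key bounds of this kind. We prove the form that we need.

**Lemma 4.** *If $Y_1=Y_2=Y$ and $R\in\mathcal C_\star$, then some $P_{QX_1X_2}$ with $|\mathcal Q|\le4$ satisfies*
$$R_i\le I(X_i;Y|X_{\bar i},Q),\qquad\rho_\star(R)\le I(X_1;Y|X_2,Q)-I(X_1;Y|Q)+H(Y|Z,Q).$$
*Under the assumption of Theorem 3(a), the inputs may be taken independent given $Q$.*

*Proof.* By Fano's inequality and memorylessness,
$$nR_i-o(n)\le I(\Omega_i;Y^n|\Omega_{\bar i})\le\sum_tI(X_{i,t};Y_t|X_{\bar i,t},Y^{t-1}).$$
Both users can estimate the pair $M$, and
$$H(M|Y^n)\le I(\Omega_1;\Omega_2|Y^n)+\sum_iH(M|\Omega_i,Y^n).$$
So (13) and Fano's inequality give
$$n\rho_\star(R)-o(n)\le H(Y^n|Z^n)+I(\Omega_1;\Omega_2|Y^n).\tag{16}$$
The first term is at most $\sum_tH(Y_t|Z_t,Y^{t-1})$. Since $\Omega_1$ and $\Omega_2$ are independent, the second term equals
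$$\sum_t\bigl[I(\Omega_1;Y_t|\Omega_2,Y^{t-1})-I(\Omega_1;Y_t|Y^{t-1})\bigr].$$
Its $t$-th summand is at most $I(X_{1,t};Y_t|X_{2,t},Y^{t-1})-I(X_{1,t};Y_t|Y^{t-1})$.

Take $Q=(\theta,Y^{\theta-1})$ with a uniform time $\theta$. In case (a), the law of $(\Omega_1,\Omega_2)$ given $Y^{t-1}$ factorizes, so the inputs are independent given $Q$. Carathéodory's theorem preserves the three bounds with four values of $Q$. Compactness then lets $n\to\infty$. ∎

*Proof of Theorem 3.* (a) If the inputs are independent given $Q$, then $X_1,X_2,Z$ are independent given $(Y,Q)$. Thus
$$I(X_1;Y|X_2,Q)-I(X_1;Y|Q)=I(X_1;X_2|Y,Q)=0,$$
and Lemma 4 gives the converse.

For achievability, let $\mathcal A$ be the set of users with $I(X_i;Y|X_{\bar i},Q)>0$. If it is empty, the region is the origin. Otherwise, take $(V_i,U_i)=(X_i,Y)$ for $i\in\mathcal A$, and constants for any other user. Then $A_i=I(X_i;Y|X_{\bar i},Q)$, and (15) gives
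$$K=H(Y|Z,Q)+H(X_{\mathcal A}|Y,Z,Q)-\sum_{i\in\mathcal A}H(X_i|X_{\bar i},Y,Q)=H(Y|Z,Q).$$

(b) Lemma 4 gives the converse, because $I(X_i;Y|X_{\bar i},Q)\le\mathsf C$ and $H(Y|Z)\le H(N')$.

For achievability, assume $\mathsf C>0$. Linear codes achieve the capacity of an additive-noise channel over $\mathbb F_q$, since Lemma 1(b) also holds for random linear maps. Take such codes $\mathcal L\subseteq\mathbb F_q^n$, with $\log|\mathcal L|=n\mathsf C-o(n)$ and vanishing error probability.

Apply Theorem 2 to $n$ channel uses, with $V_i=X_i^n$ independent and uniform on $\mathcal L$, and $U_i=Y^n$. Then $r_i=o(n)$ and $A_i=n\mathsf C-o(n)$. By linearity, $X_1^n$ is independent of $X_1^n+X_2^n$, and hence of $(Y^n,Z^n)$. Therefore
$$K\ge H(Y^n|Z^n)+n\mathsf C-o(n).$$
If $N=N_e+N'$, then $H(Y^n|Z^n)=nH(N')$. If $N_e=N+N'$, then
$$H(Y^n|Z^n)=nH(N')+H(Y^n)-H(Z^n)\ge nH(N')-o(n),$$
because $H(Y^n)\ge A_1+nH(N)=n\log q-o(n)$. Divide by $n$ and take the closure. ∎

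**Remark 2.** When $\mathcal X_2$ is a singleton, part (a) is the feedback theorem of Ahlswede and Cai [14].

Part (a) also covers every channel with deterministic legitimate outputs from which each user can compute the other's input. Such a channel is equivalent to one with $Y=(X_1,X_2)$, so its eavesdropper may be arbitrary.

An example is the binary adder channel $Y_1=Y_2=Z=X_1+X_2\in\{0,1,2\}$. For independent inputs with biases $p_1,p_2$, the inequality $h(x)\le2\sqrt{x(1-x)}$ gives
$$H(X|Z)\le2\sqrt{p_1(1-p_1)p_2(1-p_2)}\le\tfrac12,$$
with equality for uniform inputs. Hence $\mathcal C_I=[0,\frac12]^2$, which closes the gap left for this channel in [9].

### 6.3 Application to the additive channel with independent noises

Consider the following instance of the additive channel of [11] over $\mathbb F_q$:
$$Y_1=X_1+X_2+N_1,\qquad Y_2=X_1+X_2+N_2,\qquad Z=X_1+X_2+N_3,$$
where $N_1,N_2,N_3$ are i.i.d. Put $\mathsf C=\log q-H(N_1)$ and $\Delta=H(N_1-N_3)-H(N_1)$, and assume that both are positive.

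The quantity $K_0$ depends only on the three marginal channels, which are equal. So (7) bounds the sum rate of $\mathcal R_{J,A}$ by $\mathsf C$.

In Theorem 2, take uniform inputs and three values of $Q$.

- With probability $1-w$, let $V_i=X_i$ and let $U$ be constant. This contributes $A_1=A_2=K=\mathsf C$.
- For each $i$, with probability $w/2$, let $(V_i,U_i)=(X_i,Y_i)$ and let $(V_{\bar i},U_{\bar i})$ be constant. This contributes $A_i=\mathsf C-H(N_1)$, $A_{\bar i}=0$ and $K=\mathsf C+\Delta$.

Averaging gives $A_1=A_2=\mathsf C-\frac w2\log q$ and $K=\mathsf C+w\Delta$. For $w=\mathsf C/(\log q+\Delta)$, we get $A_1=A_2=K/2>0$. Hence the sum rate
$$\mathsf C+\frac{\mathsf C\Delta}{\log q+\Delta}>\mathsf C$$
is achievable under strong joint secrecy. For binary noises with parameter $0.11$, it is about $0.588$ bit, against about $0.500$ bit for $\mathcal R_{J,A}$.

## 7 Exploring the input correlation

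In Theorem 2, the inputs are still independent given $Q$. We now let the states steer them.

### 7.1 An exponential gain

**Theorem 4.** *For every integer $k\ge4$, there is a deterministic channel with $Y_1=Y_2=Z$ such that, for each $\star\in\{J,I,O\}$,*
$$\mathcal C_\star=\{R\in[0,2^k+k]^2:\ \rho_\star(R)\le2^k+k\}.$$
*On this channel, every pair achievable by non-adaptive codes satisfies $\rho_\star(R)\le7k+9$. The same bound holds for the normalized region $\mathcal R_{\star,A}$ of every $n$-letter extension.*

As in Dueck's example [2], one part of the channel creates the dependence that another part needs.

*Proof.* Put $m=2^k$ and $\mathcal G=\mathbb F_2^k\times\mathbb F_2^m$. Let $\chi:\mathbb F_2^m\times\mathbb F_2^m\to\mathbb F_2^k$ be the function chosen in Appendix A. For $u=(u_a,u_b)$ and $v=(v_a,v_b)$ in $\mathcal G$, define
$$\alpha(u,v)=u_a+v_a+\chi(u_b,v_b),\qquad\beta(u,v)=\begin{cases}u_b+v_b,&\alpha(u,v)=0,\\0,&\text{otherwise.}\end{cases}$$
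The inputs are $X_1=(u,\tilde u)$ and $X_2=(v,\tilde v)$ in $\mathcal G^2$. All three parties observe
$$Y=(\alpha(u,v),\beta(\tilde u,\tilde v)).$$
The output has $m+k$ bits, so Lemma 4 gives the converse.

For achievability, let $T$ be constant, and let $(S_1,S_2)=(\tilde u,\tilde v)$ be uniform on the set $\{\alpha=0\}$. This set has $2^{2m+k}$ elements. Draw $u$ and $v$ uniformly and independently of everything else, and put
$$V_i=X_i,\qquad S_1'=u+(\alpha(u,v),0),\qquad S_2'=v.$$
The map $(u,v)\mapsto(\alpha(u,v),S')$ is a bijection onto $\mathbb F_2^k\times\{\alpha=0\}$. Thus $S'$ has the law of $S$ and is independent of $Y$.

The variable $V_1'$ contains $S_1'$, which together with $Y$ determines $u$. The pair $(\tilde v,Y)$ determines $\tilde u_b$, and then $\tilde u_a$ through $\alpha(\tilde u,\tilde v)=0$. Hence $r_1=0$, and likewise $r_2=0$. It follows that $A_1=A_2=m+k$ and
$$K=H(\tilde u,\tilde v\mid\tilde u_b+\tilde v_b)=m+k.$$
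Theorem 1 now gives the stated region.

Appendix A shows that, for any independent input sequences $X_1^n$ and $X_2^n$,
$$I(X_1^n;X_2^n|Y^n)\le n(7k+9).\tag{17}$$
With (7), this bounds every multi-letter key-exchange region. For a non-adaptive code, $I(\Omega_1;\Omega_2|Y^n)=I(X_1^n;X_2^n|Y^n)$, so (16) gives the same bound. ∎

**Remark 3.** Generating keys from the jamming noise does not close this gap. Against an eavesdropper who knows $V$, as in [8], the key rate of that source is at most $I(X_1;X_2|Y,V)$ by Maurer's conditional mutual information bound [24]. By (7) and (17), adding this whole amount to $K_0$ still gives at most $7k+9$.

### 7.2 Application to the binary multiplying channel

**Theorem 5.** *Let $X_1,X_2\in\{0,1\}$ and $Y_1=Y_2=Z=X_1X_2$. Put $\kappa=1-1/\sqrt2>0.292$. Then $\mathcal C_J$ contains all nonnegative pairs with $R_1+R_2\le\kappa$, and $\mathcal C_I$ and $\mathcal C_O$ contain $[0,\kappa]^2$. Every point of $\mathcal R_{\star,A}$ has $\rho_\star(R)<0.26$. Every point of $\mathcal C_\star$ has $\rho_\star(R)\le\log\frac43$.*

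*Proof.* We use Hagelbarger's strategy, described in [1], with biased bits. It has two phases.

- In phase 1, User $i$ draws $V_i\sim\mathrm{Bern}(p)$ and sends it. If the output is 1, phase 1 is repeated. Otherwise the users store their bits and enter phase 2.
- In phase 2, $V_i$ is the stored bit and User $i$ sends $1-V_i$. The users then return to phase 1.

Let $T$ be the phase, and let $S_i$ be the phase together with any stored bit. Use the stationary law, in which phase 1 has probability $1/(2-p^2)$. The next phase $T'$ is a function of $(T,Z)$. If $T'=2$, then $(T,Z)=(1,0)$. If $T'=1$, then $S'$ is constant. So condition 1 of Definition 1 holds.

In phase 1, either the output reveals both bits or $V'=V$. In phase 2, a user whose bit is 1 knows that the other bit is 0, and a user whose bit is 0 reads the other bit from the output. Hence $r_1=r_2=0$.

Given $(S',T,Z)$, the pair $V$ is uncertain only in phase 2 with output 0. It is then uniform on $\{01,10\}$. Therefore
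$$A_1=A_2=\frac{h(p)}{2-p^2}\ \ge\ K=\frac{2p(1-p)}{2-p^2}.$$
The choice $p=2-\sqrt2$ gives $K=\kappa$. Appendix B proves the two upper bounds. ∎

## 8 Conclusion

Recycled states extend the key-exchange inner bounds for the discrete memoryless TW-WC to its secrecy capacity regions. The three criteria differ only in the amount of key they consume, and weak and strong secrecy give the same regions. Specific states yield computable capacity regions for two classes of channels, and an exponential gain from dependent inputs on a third family.

The general characterization has no cardinality bound, and we do not claim that it can be evaluated for every channel. For the binary multiplying channel, the joint secrecy sum capacity remains undetermined between $1-1/\sqrt2$ and $\log\frac43$.

## Appendix A. Proof of (17)

We choose $\chi$ by the usual probabilistic argument for two-source extractors [23]. Put $s=8m^2$. Since $m\ge16$, we have $s\le2^m$ and $k\le m/2$.

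*Choice of $\chi$.* Draw $\chi$ uniformly at random. Fix sets $\mathcal A,\mathcal B\subseteq\mathbb F_2^m$ of size $s$, and maps $\sigma:\mathcal A\to\mathbb F_2^k$ and $\sigma':\mathcal B\to\mathbb F_2^k$. The number of pairs $(x,y)\in\mathcal A\times\mathcal B$ with $\chi(x,y)=\sigma(x)+\sigma'(y)$ is binomial with mean $s^2/m=8sm$. By the Chernoff bound, it exceeds $2s^2/m$ with probability at most $e^{-8sm/3}$.

There are at most $2^{2s(m+k)}\le2^{3sm}$ choices of the sets and maps, and $3\ln2<8/3$. So some $\chi$ keeps this number at most $2s^2/m$ for all choices. Fix such a $\chi$.

*One time index.* Call a value of $\tilde u_b$ or $\tilde v_b$ *heavy* if its probability exceeds $1/s$, and *light* otherwise. We claim that
$$\Pr\{\tilde u_b,\tilde v_b\text{ are light and }\alpha(\tilde u,\tilde v)=0\}\le2/m.\tag{18}$$
The left side is linear in each of the kernels $P_{\tilde u_a|\tilde u_b}$ and $P_{\tilde v_a|\tilde v_b}$, so we may take them deterministic. The light masses of each user are dominated by a probability vector with entries at most $1/s$. Such a vector is a mixture of uniform laws on sets of size $s$. The choice of $\chi$ now gives (18).

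Let $D_1=\tilde u$ if $\tilde u_b$ is heavy, and $D_1=*$ otherwise. Define $D_2$ from $\tilde v$ in the same way. Each takes at most $sm$ values, so $H(D_1,D_2)\le6k+6$.

Let $\beta^*$ equal $\beta(\tilde u,\tilde v)$ when $D_1=D_2=*$, and zero otherwise. Put $\beta^\circ=\beta(\tilde u,\tilde v)-\beta^*$. By (18),
$$H(\beta^*)\le1+\tfrac2m\cdot m=3.$$

*All time indices.* Make these definitions at each time. Given $D^n$, the sequences $X_1^n$ and $X_2^n$ remain independent. Each $\beta^\circ_t$ is then a function of just one of them. Hence
$$I(X_1^n;X_2^n|D^n,(\beta^\circ)^n)=0.$$
Given $D^n$, the output $Y^n$ is equivalent to $(\alpha^n,(\beta^*)^n,(\beta^\circ)^n)$, where $\alpha_t$ is the first output component. Adding or removing a conditioning variable changes a mutual information by at most its entropy. Therefore
$$I(X_1^n;X_2^n|Y^n)\le H(D^n)+H(\alpha^n)+H((\beta^*)^n)\le n(7k+9).\qquad∎$$

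## Appendix B. Upper bounds for the binary multiplying channel

*The key-exchange regions.* By (7), it suffices to bound $I(X_1;X_2|Y)$ for independent inputs with biases $p$ and $q$. Put
$$\psi(x)=(1-x)\ln(1-x)=-x+\sum_{j\ge2}\frac{x^j}{j(j-1)}.$$
In nats, $I(X_1;X_2|Y)=\psi(pq)-p\psi(q)-q\psi(p)$. Let $r=\sqrt{pq}$. Since $pq^j+qp^j\ge2r^{j+1}$, this is at most
$$
\begin{aligned}
\psi(r^2)-2r\psi(r)&=(1-r)\sum_{j\ge1}\frac{r^{2j}}{j(2j-1)}\\
&\le(1-r)\bigl[r^2+(2\ln2-1)r^4\bigr]\\
&\le\frac4{27}+(2\ln2-1)\frac{256}{3125}<0.26\ln2 .
\end{aligned}
$$

*The capacity regions.* By Lemma 4, it suffices to bound $H(Y|X_1)+H(Y|X_2)-H(Y)$ over all input laws. Put $w=P(11)$, $x=P(10)$ and $y=P(01)$. The expression equals $g(x)+g(y)-h(w)$, where
$$g(x)=(x+w)\,h\!\left(\frac w{x+w}\right)$$
is nondecreasing and concave. For fixed $w$, it is thus maximal at $x=y=a=(1-w)/2$, where it equals
$$2a+2(1-a)\log(1-a)-(1-2a)\log(1-2a).$$
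The derivative in $a$ is $2\log\frac{2(1-2a)}{1-a}$. So the maximum is attained at $a=1/3$, and it equals $\log\frac43$. ∎

## References

1. C. E. Shannon, Two-way communication channels, *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, 1961.
2. G. Dueck, The capacity region of the two-way channel can exceed the inner bound, *Inf. Control* 40, 1979.
3. T. S. Han, A general coding scheme for the two-way channel, *IEEE Trans. Inf. Theory* 30, 1984.
4. A. P. Hekstra and F. M. J. Willems, Dependence balance bounds for single-output two-way channels, *IEEE Trans. Inf. Theory* 35, 1989.
5. E. Tekin and A. Yener, Achievable rates for two-way wire-tap channels, arXiv:0704.3035.
6. X. He and A. Yener, The role of feedback in two-way secure communications, arXiv:0911.4432.
7. A. El Gamal, O. O. Koyluoglu, M. Youssef and H. El Gamal, The two-way wiretap channel: achievable regions and experimental results, arXiv:1006.0778.
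8. A. J. Pierrot and M. R. Bloch, Strongly secure communications over the two-way wiretap channel, *IEEE Trans. Inf. Forensics Security* 6, 2011.
9. C. Qi, B. Dai and X. Tang, Achieving both positive secrecy rates of the users in two-way wiretap channel by individual secrecy, arXiv:1707.05930.
10. M. Hayashi and Y. Chen, Non-adaptive coding for two-way wiretap channel with or without cost constraints, arXiv:2310.13881.
11. Y. Chen and M. Hayashi, Adaptive coding for two-way wiretap channel under strong secrecy, arXiv:2406.16662.
12. Y. Chen and M. Hayashi, Two-way wiretap channel under mixed secrecy constraint, arXiv:2607.20172.
13. M. Hayashi and Y. Chen, Adaptive coding for two-way wiretap channels with one-sided strong secrecy, arXiv:2609.13832.
14. R. Ahlswede and N. Cai, Transmission, identification and common randomness capacities for wire-tap channels with secure feedback from the decoder, *LNCS* 4123, 2006.
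15. G. Bassi, P. Piantanida and S. Shamai, The wiretap channel with generalized feedback: secure communication and key generation, *IEEE Trans. Inf. Theory* 65, 2019.
16. J.-J. Weng, F. Alajaji and T. Linder, Two-way source-channel coding, arXiv:2006.14913.
17. M. H. Yassaee, M. R. Aref and A. Gohari, Achievability proof via output statistics of random binning, *IEEE Trans. Inf. Theory* 60, 2014.
18. F. M. J. Willems and E. C. van der Meulen, The discrete memoryless multiple-access channel with cribbing encoders, *IEEE Trans. Inf. Theory* 31, 1985.
19. O. Sabag, H. H. Permuter and H. D. Pfister, A single-letter upper bound on the feedback capacity of unifilar finite-state channels, *IEEE Trans. Inf. Theory* 63, 2017.
20. F. Salek and G. Smith, A single-letter characterization of the broadcast channel capacity region, arXiv:2612.20853.
21. R. Duan, Y. Feng, X. Li and M. Ying, Multiple-copy entanglement transformation and entanglement catalysis, *Phys. Rev. A* 71, 2005.
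22. A. Gohari and G. Kramer, Dependence balance and capacity bounds for multiterminal communication and wiretap channels, arXiv:2009.14814.
23. B. Chor and O. Goldreich, Unbiased bits from sources of weak randomness and probabilistic communication complexity, *SIAM J. Comput.* 17, 1988.
24. U. M. Maurer, Secret key agreement by public discussion from common information, *IEEE Trans. Inf. Theory* 39, 1993.
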